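# Trusted-Agent Distributed Optimization without Attacks: Oscillation, PSPACE-Hardness and a Remedy

Claude

*Autonomous unpublished manuscript*

***Abstract*— The resilient optimization algorithm RDO-T of Zhao, He and Wang discards every message outside the range of an agent's own state and its trusted neighbors' states. We ask whether it converges when nobody attacks. The decision variable is scalar, and the stepsizes are nonincreasing, vanishing and nonsummable. We give three honest agents with Huber costs for which RDO-T converges from no initial state. If consecutive stepsizes have ratio tending to one, we further prove that it is PSPACE-hard to distinguish attack-free instances that converge from every initial state from those that converge from none. We then move rejected messages to the boundary of the range and give them a weight β ∈ [0,1]. Attack-free convergence is guaranteed if and only if β = 1, for networks whose trusted agents form a connected dominating set and for differentiable convex costs with bounded derivatives and nonempty compact sets of minimizers. This choice still tolerates any number of adversaries.**

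## I. INTRODUCTION

Resilient distributed optimization algorithms filter the states received from neighbors before taking a gradient step. They are run whether or not an attack is present, so their behavior among honest agents matters as much as their worst case.

Sundaram and Gharesifard [4] and Su and Vaidya [5] remove a prescribed number of extreme states. Building on the consensus protocol of [3], Zhao, He and Wang [1], [2] use trusted agents instead, and their algorithm RDO-T needs no bound on the number of adversaries. The usual guarantee in this literature is agreement together with approach to a region, as in [4]–[6]. It is known that an adversary can keep the common state moving inside that region [4]. Theorem 4.7 of [1] asserts that the states of RDO-T have a limit.

Some attack-free pathologies are known for algorithms with a server. Robust aggregation can lead to a wrong solution [7], federated averaging can cycle in the plane with nonconvex losses [8], and non-affine aggregation can destroy the monotonicity of gradients [9]. However, a bounded scalar iteration driven by a continuous function of its current value converges when its stepsizes vanish. We show that a network behaves differently, because the small disagreements between agents remember earlier filtering decisions.

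Our contributions are the following.

1. We construct a three-agent attack-free instance on which RDO-T never converges. This disproves the existence of the limit asserted in [1, Theorem 4.7], although agreement does hold. Such an instance exists for every weight β < 1 given to rejected messages.
2. For stepsizes with consecutive ratios tending to one, we prove that deciding attack-free convergence of RDO-T is PSPACE-hard. So is predicting the limit when convergence is promised.
3. We show that the filter with β = 1 converges without attacks, for all networks and costs in the model of [1]. For Huber costs, comparing its limit with a given number is in NP ∩ coNP. Under attack, all limit points lie in an interval, whose endpoints are attained under a strict convexity condition.

To our knowledge, neither negative result was previously known for a scalar resilient optimization algorithm. Simulating circuits by multi-agent dynamics is an established technique [10], [11]. Here it must be done with one fixed filter on an unweighted undirected graph, from every initial state. Clipping around an agent's own state appears in [12], and our positive result uses the additive eigenvectors of nonlinear Perron–Frobenius theory [13].

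Section II states the problem and Section III defines the algorithms. Section IV contains the proofs, Section V works out an example, and Section VI concludes.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Network Model

The network is an undirected graph on $n$ agents, and $N_i$ is the neighbor set of agent $i$. The agents are divided into trusted agents $V_t$, normal agents $V_n$ and adversaries $V_a$. The agents in $S=V_t\cup V_n$ follow the algorithm and recognize their trusted neighbors. An adversary may send any real number to each neighbor. We write $T_i=(N_i\cap V_t)\cup\{i\}$.

*Assumption 2.1:* The set $V_t$ induces a connected subgraph, and every other agent has a neighbor in $V_t$.

### B. Costs and Stepsizes

*Assumption 2.2:* Each $f_i:\mathbb R\to\mathbb R$, $i\in S$, is convex and continuously differentiable, satisfies $|f_i'|\le L$, and has a nonempty compact set of minimizers.

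*Assumption 2.3:* The stepsizes $\alpha_k>0$ are nonincreasing, $\alpha_k\to0$, and $\sum_k\alpha_k=\infty$.

These assumptions hold throughout, and they cover the setting of [1]. We call the stepsizes *regular* if also $\alpha_{k+1}/\alpha_k\to1$, as for $\alpha_k=1/(k+1)$.

For $a>0$ and $|\theta|\le20$, the *Huber cost* $H(a,\theta)$ has derivative
$$a\max\{-100,\min\{x-\theta,100\}\}.$$
On $[-20,20]$ it is the quadratic $a(x-\theta)^2/2$. A *Huber instance* is a network with $V_a=\emptyset$ and Huber costs with rational parameters.

### C. Problem of Interest

Suppose that $V_a=\emptyset$. Do the states converge? Can this be decided efficiently from the graph and the costs? If not, can the filter be repaired without losing its tolerance of arbitrarily many adversaries?

## III. ALGORITHM DESIGN

The *window* of agent $i$ is the interval $[\min_{j\in T_i}x_j,\max_{j\in T_i}x_j]$. Agent $i$ *accepts* a value in its window and *rejects* any other value.

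**Algorithm 1** (parameter $\beta\in[0,1]$). At time $k$, each agent $i\in S$ does the following.

1. It collects $x_j(k)$ for $j\in N_i\cup\{i\}$.
2. It gives weight $1$ to each accepted value. It replaces each rejected value by the nearest endpoint of its window and gives it weight $\beta$.
3. It computes the weighted average $A_i(x(k))$ and sets
$$x_i(k+1)=A_i(x(k))-\alpha_kf_i'(x_i(k)).$$

The choice $\beta=0$ is RDO-T. (We read the index $k+1$ on the right side of [1, (4)] as $k$, in agreement with [1, (5)].) We call the choice $\beta=1$ RDO-C, for clipping. Note that $A(tx+c\mathbf 1)=tA(x)+c\mathbf 1$ for $t\ge0$ and $c\in\mathbb R$.

## IV. PERFORMANCE ANALYSIS

### A. Agreement and a Comparison Lemma

Call a row stochastic matrix $W$ on $S$ *anchored* if $W_{ij}\ge1/n$ whenever $j\in T_i$. Put $\varphi=n^{-n}$ and $\operatorname{osc}x=\max_{i\in S}x_i-\min_{i\in S}x_i$.

By Assumption 2.1, each agent reaches each trusted agent in exactly $n$ steps of the form $i\to j\in T_i$. Hence a product of $n$ anchored matrices has all entries in its trusted columns at least $\varphi$, and it contracts $\operatorname{osc}$ by the factor $1-\varphi$. The first lemma is the usual matrix argument for agreement, as in [1].

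*Lemma 4.1:* For every $\beta$ and every attack, $\operatorname{osc}x(k)\to0$. With regular stepsizes, $\operatorname{osc}x(k)=O(\alpha_k)$.

*Proof:* Every value averaged by agent $i$ is a convex combination of the $x_j$, $j\in T_i$. Each of these $x_j$ is itself averaged, with normalized weight at least $1/n$. So the averaging step multiplies $x(k)$ by an anchored matrix, and
$$\operatorname{osc}x(k+n)\le(1-\varphi)\operatorname{osc}x(k)+2nL\alpha_k .$$
Both claims follow. ∎

For a number $z$, let $f'(z)$ be the vector with entries $f_i'(z)$.

*Lemma 4.2:* Let $J\subseteq S$ be nonempty. Let $B:\mathbb R^J\to\mathbb R^J$ be order preserving, with $B(tx+c\mathbf 1)=tB(x)+c\mathbf 1$ for $t\ge0$. Suppose that a run of Algorithm 1 satisfies
$$x_i(k+1)\le B_i(x_J(k))-\alpha_kf_i'(x_i(k)),\qquad i\in J,$$
and that $B(h)-f'(z)\le h-\varepsilon\mathbf 1$ for some $z\in\mathbb R$, $h\in\mathbb R^J$ and $\varepsilon\ge0$. Then either $\limsup_kx_i(k)\le z$ for all $i\in S$, or $\varepsilon=0$ and the states converge. The mirror statement for lower bounds also holds.

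*Proof:* Shift $h$ so that $h\le0$, and put $P_k=\max_{i\in J}(x_i(k)-\alpha_kh_i)$. By Lemma 4.1, $P_k-x_i(k)\to0$ for all $i\in S$.

If $\min_Jx_i(k)\ge z$, convexity gives
$$x_J(k+1)\le P_k\mathbf 1+\alpha_k(B(h)-f'(z))\le(P_k-\varepsilon\alpha_k)\mathbf 1+\alpha_{k+1}h.$$
Thus $P_{k+1}\le P_k-\varepsilon\alpha_k$. If instead $\min_Jx_i(k)<z$, then $P_{k+1}\le z+o(1)$.

If the second case occurs infinitely often, then $\limsup P_k\le z$. Otherwise $P_k$ is eventually nonincreasing and bounded below. It then converges, and $\sum\alpha_k=\infty$ forces $\varepsilon=0$. Reflection gives the mirror statement. ∎

Take $J=V_t$, $h=0$, and $B_i=\max$ or $B_i=\min$. The lemma shows that the states are bounded and that **all limit points lie in the convex hull $\mathcal H$ of the trusted agents' minimizers**.

### B. Oscillation with Three Honest Agents

Consider a triangle in which agents 1 and 2 are trusted and agent 3 is normal. Let $\beta<1$ and $\gamma=\beta/(2+\beta)<1/3$. For derivative values $g_1,g_2,g_3$, define
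$$\bar g=\frac{g_1+g_2}2,\qquad w=\frac{|g_1-g_2|}2,\qquad\delta=\bar g-g_3.$$

*Lemma 4.3:* Suppose that the states converge to $x^*$ and that the values $g_i=f_i'(x^*)$ are not all equal. Then one of the following holds:

(i) $g_1+g_2+g_3=0$ and $|\delta|\le w$;

(ii) $\bar g=\gamma w\operatorname{sgn}\delta$ and $|\delta|\ge(2/3+\gamma)w$.

*Proof:* By reflection, assume $\delta\ge0$. Let $\bar g_k,w_k,\delta_k$ be formed from the values $f_i'(x_i(k))$, so that they tend to $\bar g,w,\delta$. Put
$$m=(x_1+x_2)/2,\qquad \eta=|x_1-x_2|/2,\qquad e=x_3-m.$$
Agent 3 always averages all three states. Both trusted agents accept $x_3$ exactly when $|e|\le\eta$, and in either case $\eta(k+1)=\alpha_kw_k$. After an acceptance,
$$m(k+1)=m(k)+e(k)/3-\alpha_k\bar g_k,\qquad e(k+1)=\alpha_k\delta_k.\tag{1}$$
After a rejection, with $\sigma=\operatorname{sgn}e(k)$,
$$\begin{aligned}m(k+1)&=m(k)+\sigma\gamma\eta(k)-\alpha_k\bar g_k,\\ e(k+1)&=\sigma\big(|e(k)|/3-\gamma\eta(k)\big)+\alpha_k\delta_k.\end{aligned}\tag{2}$$

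We first show that the decision is eventually constant. If $\delta<w$, then (1) makes any sufficiently late acceptance permanent. If $\delta\ge w$, then $\delta>0$, so a late acceptance is followed by $e>0$. Moreover, for large $k$, the inequality $e(k)>\eta(k)$ implies
$$e(k+1)\ge(1/3-\gamma)\alpha_{k-1}w_{k-1}+\alpha_k\delta_k>\alpha_kw_k=\eta(k+1).$$
So the first rejection after a late acceptance is permanent.

Suppose that acceptance is permanent. Then $|\delta|\le w$. Since $m$ converges, summing (1) gives $\bar g=\delta/3$. This is (i).

Suppose that rejection is permanent. Then
$$|e(k+1)|\le|e(k)|/3-\gamma\eta(k)+\alpha_k|\delta_k|.$$
Summing and using $|e|>\eta$ gives $\delta\ge(2/3+\gamma)w$. In particular $\delta>0$, because $\delta$ and $w$ are not both zero. By (2), a positive $e$ stays positive at late times. If $e$ stayed negative, then $|e(k+1)|\le|e(k)|/3-\alpha_k\delta_k$, contradicting $\sum\alpha_k=\infty$. Hence eventually $\sigma=1$, and summing the equation for $m$ gives $\bar g=\gamma w$. This is (ii). ∎

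*Theorem 4.4:* For every $\beta<1$ there is a Huber instance on the triangle for which no agent's state converges, whatever the initial states and the stepsizes satisfying Assumption 2.3.

*Proof:* Choose a rational $\theta$ with $10<\theta<40/(3+3\gamma)$, which is possible because $\gamma<1/3$. Give the agents the costs $H(a,0)$, $H(1,-20)$ and $H(1,\theta)$, with $a$ large.

If one state converges, all converge to the same $x^*\in[-20,0]$. There $g_1=ax^*$, $g_2=x^*+20$ and $g_3=x^*-\theta$. So $g_2\ne g_3$, and $\bar g+w=g_2$.

Either equation in Lemma 4.3 bounds $|g_1|$ independently of $a$. Hence, as $a\to\infty$, its solutions satisfy $g_2\to20$ and $g_3\to-\theta$. There are three cases.

- In (i), $\delta\to3\theta/2$ and $w\to20-\theta/2$. Since $\theta>10$, this violates $|\delta|\le w$.
- In (ii) with $\delta>0$, we get $w\to20/(1+\gamma)$ and $\delta-\gamma w\to\theta$. The upper bound on $\theta$ violates $\delta-\gamma w\ge2w/3$.
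- In (ii) with $\delta<0$, we get $\delta\to\theta-20\gamma/(1-\gamma)>0$, a contradiction.

So no limit exists when $a$ is large enough. ∎

### C. Simulation of Circuits by RDO-T

In this subsection and the next, $\beta=0$ and the stepsizes are regular.

**Circuits.** We use synchronous circuits with $D$ layers arranged in a cycle, where $D$ is a multiple of four. Each gate reads one or two gates of the preceding layer. Its *color* is its layer number modulo 4. Gates of colors 0 and 2 are NOR gates, gates of color 3 are OR gates, and gates of color 1 are OR or NOT gates.

Layer 0 holds a register, one bit of which is the *output*. This layer may also hold two *sensors*. A sensor has no predecessor and exactly one successor, an OR gate.

A block of four layers can copy a bit, negate a bit, or take the OR of two bits. Therefore any Boolean circuit $\Gamma$ can be laid out in this form in polynomial time, with the first block copying its inputs. The register $R$ and the sensor bits $\sigma_1,\sigma_2$ then obey
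$$R(k+D)=\Gamma(R(k),\sigma_1(k),\sigma_2(k)).\tag{3}$$

Let $q$ be the number of gates, including sensors. Add to layer 1 a further $Q=10qD$ OR gates, called *actuators*, which read only the output. Put
$$n_1=q+Q,\qquad M=Kn_1,\qquad N=40M^3,\qquad\kappa=\frac{M+1}{N(N+1)},$$
where $K$ is a sufficiently large absolute integer.

**Network.** The trusted agents form a clique of size $N$. For each *level* $v\in\{-3,-1,0,1,3\}$, one fifth of them have cost $H(1,v)$. Each gate is a normal agent, and each wire is an undirected edge. Color $c$ is assigned a level $v_c$ as follows, with indices modulo 4.

| $c$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $v_c$ | $1$ | $3$ | $-1$ | $-3$ |
| $\Delta_c=v_{c-1}-v_c$ | $-4$ | $-2$ | $4$ | $2$ |

A gate of color $c$ is joined to $M$ trusted agents of level $v_c$, its *anchors*. It is also joined to one trusted *threshold agent*, of level $v_{c-1}$, except that a NOT gate uses level $0$. Different gates use different trusted agents. Assumption 2.1 holds.

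An OR or NOR gate has cost $H(1,-3\Delta_c/(2M))$, and a NOT gate has cost $H(1,5/(M+3))$. The sensors have thresholds $\tau_1=8q$ and $\tau_2=12q$. A sensor with threshold $\tau$ has cost $H(a,\theta)$, where
$$a=1+\frac1{10n_1M\kappa},\qquad a\theta=\frac1M\Big(4+\frac{\tau}{10n_1}\Big).$$
This Huber instance has polynomial size.

Let $y(k)$ be the mean of the trusted states, and put $s(k)=y(k)/\kappa$.

*Lemma 4.5:* For every initial state, bits can be assigned to the gates so that the following hold for all large $k$.

(a) The bits evolve according to the circuit.

(b) Sensor $\ell$ has bit 1 at time $k+1$ if $s(k)\le\tau_\ell-1$, and bit 0 if $s(k)\ge\tau_\ell+1$.

(c) We have $s(k+1)=s(k)+\alpha_k(p(k)-s(k))$, where $p$ is bounded. If the output at time $k-1$ is 0, then $|p(k)|\le4q$. If it is 1, then $p(k)\ge2Q-4q$.

(d) The bits at time $k$ determine all acceptance decisions at time $k$.

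*Proof:* All estimates below hold for sufficiently large $k$, and the constants in $O(\cdot)$ are absolute.

Eventually all states lie in $[-20,20]$, where the costs are quadratic. By Lemma 4.1, the vector $u(k)=(x(k)-y(k)\mathbf 1)/\alpha_k$ is bounded. Let $b(k)$ be the mean of $A_i(u(k))$ over the trusted agents. Their levels have mean zero, so
$$y(k+1)=y(k)+\alpha_k(b(k)-y(k)).\tag{4}$$
For an agent with cost $H(a_i,\theta_i)$, regularity of the stepsizes gives
$$u_i(k+1)=A_i(u(k))+d_i(k)-b(k)+o(1),\tag{5}$$
where $d_i(k)=a_i\theta_i-(a_i-1)y(k)$.

*Step 1: the trusted agents sit at their levels.* The trusted entries of $u$ sum to zero, and each trusted agent has at most one normal neighbor $j$. Its average is therefore $u_j/(N+1)$ if it accepts $j$, and zero otherwise.

Thus $U=\max_{i\in V_t}|u_i|$ satisfies $U(k+1)\le3+2U(k)/(N+1)+o(1)$, and eventually $U\le4$. By (5), each trusted $u_i$ is then within $M^{-3}$ of its level. Also $|b|\le M^{-3}$.

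All trusted agents have the same window. Hence $b=\kappa p$, where $p$ is the sum of $u_j$ over the gates inside that window. So $|p|\le4n_1$, and (4) gives $|s|\le5n_1$. For a sensor,
$$d_j=\frac1M\Big(4+\frac{\tau-s}{10n_1}\Big).$$
Consequently $|d_j|\le6/M$ for every gate.

*Step 2: wires carry information in one direction.* For a gate $j$ of color $c$, put $e_j=u_j-v_c$. Besides its anchors, it averages at most $n_1+1$ values, each within $\max\{|e_j|,7\}$ of $v_c$. So
$$|e_j(k+1)|\le\frac2K\max\{|e_j(k)|,7\}+\frac7M.$$
For large $K$, eventually $|e_j|\le1/10$.

Up to an error of $1/10$ at each endpoint, the windows of colors $0,1,2,3$ are now
$$[-3,1],\qquad[1,3],\qquad[-1,3],\qquad[-3,-1],$$
and the window of a NOT gate is $[0,3]$. The successors lie near $3,-1,-3,1$, respectively, so they are all rejected. Each gate therefore averages at most four values besides its anchors. Repeating the estimate gives $e_j=O(1/M)$.

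*Step 3: the gates compute.* Let an OR or NOR gate accept $r\in\{0,1,2\}$ predecessors at time $k$. These predecessors and its threshold agent all lie at $v_c+\Delta_c+O(1/M)$. By (5),
$$e_j(k+1)=\frac{(1+r)\Delta_c}M+d_j+O(M^{-2})=\frac{(r-1/2)\Delta_c}M+O(M^{-2}).\tag{6}$$
In particular $|e_j|\ge1/(2M)$. The same calculation for a sensor, with $r=0$, gives
$$e_j(k+1)=\frac{\tau-s(k)}{10n_1M}+O(M^{-2}).\tag{7}$$

A NOT gate always accepts its predecessor $l$, which is a NOR gate. Its offset $5/(M+3)$ cancels the constant terms in its average, leaving
$$e_j(k+1)=\frac{e_j(k)+e_l(k)}{M+3}+O(M^{-3}).$$
So eventually $e_j=O(M^{-2})$, and then
$$e_j(k+1)=\frac{e_l(k)}{M+3}+O(M^{-3}).\tag{8}$$
In particular $|e_j|\ge1/(3M^2)$.

Give a gate other than a sensor the bit 1 when $e_j$ has the sign of $v_{c+1}-v_c$. This means $e_j>0$ for colors 0 and 3, and $e_j<0$ for colors 1 and 2. The window of an OR or NOR successor ends within $M^{-3}$ of $v_c$ and extends toward $v_{c+1}$. The lower bounds on $|e_j|$ show that this successor accepts $j$ exactly when the bit is 1. Give a sensor the bit 1 when its unique successor accepts it.

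Now (6) and the table show that colors 0 and 2 have bit 1 exactly when $r=0$. The OR gates of colors 1 and 3 have bit 1 exactly when $r\ge1$. By (8), a NOT gate negates its input. This proves (a).

If $|\tau-s(k)|\ge1$, the main term of (7) has size at least $K/(10M^2)$. For large $K$ this exceeds the errors, which proves (b).

The trusted window is $[-3,3]$ up to $M^{-3}$. It contains all gates of colors 0 and 2, and exactly those gates of colors 1 and 3 whose bit is 1. Together with Step 2 and the description of the successors' decisions, this proves (d). Finally, an accepted actuator contributes at least 2 to $p$, and the other gates contribute at most $4q$ in absolute value. With (4), this proves (c). ∎

### D. Hardness of Deciding Convergence

*Lemma 4.6:* In a Huber instance, if the acceptance decisions are eventually periodic, then the states converge.

*Proof:* Eventually $x(k+1)=W(k)x(k)-\alpha_kg(k)$, where $g_i(k)=f_i'(x_i(k))$ and the stochastic matrices $W(k)$ have some period $P$. A stationary vector of their product over one period yields periodic probability vectors satisfying $\psi(k)^{\mathsf T}=\psi(k+1)^{\mathsf T}W(k)$.

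Put $z(k)=\psi(k)^{\mathsf T}x(k)$ and $\Psi=\sum_{t=1}^P\sum_i\psi_i(t)f_i$. Lemma 4.1 and regularity give
$$z(k+P)=z(k)-\alpha_k\big(\Psi'(z(k))+o(1)\big).$$
On the range eventually visited, $\Psi$ is a strictly convex quadratic. The stepsizes are nonsummable along each residue class modulo $P$. So $z(k)$ tends to the minimizer of that quadratic, and so do all states. ∎

*Theorem 4.7:* Fix any regular stepsize sequence. The following problems for RDO-T on Huber instances are PSPACE-hard.

(a) Distinguish instances that converge from every initial state from instances that converge from none.

(b) Given a rational $r$ and an instance with all $a_i=1$ that converges from every initial state, distinguish the case that all limits exceed $r$ from the case that all are below $r$.

*Proof:* Fix a deterministic polynomial-space machine deciding a PSPACE-complete language, and fix an input. Encode configurations by $m$ bits, with halting configurations left unchanged by the transition map. The computation halts within $2^m-1$ steps.

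The register holds a configuration, a counter modulo $2^m$, an answer bit, a latch bit $\lambda$, and the output. The circuit $\Gamma$ increments the counter. If the counter is zero, it stores in the answer bit whether the configuration is accepting, and it restores the initial configuration. Otherwise it advances the configuration by one step.

From any register contents, the answer bit is permanently correct after two resets. By (3) and Lemma 4.5(a), this applies to each residue class of time modulo $D$.

For (a), let $\Gamma$ also perform
$$\lambda\leftarrow(\lambda\vee\sigma_1)\wedge\sigma_2,\qquad\text{output}\leftarrow\lambda\wedge\neg\,\text{answer}.$$

Suppose that the machine accepts. The output is eventually 0, so $\limsup|s|\le4q$ by Lemma 4.5(c). Both sensors eventually have bit 1. The bits then follow a finite deterministic system and are eventually periodic. Lemmas 4.5(d) and 4.6 give convergence.

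Suppose that the machine rejects, so that the output eventually copies the latch. Assume that $s(k)\to s^*$. If $s^*\le10q$, then eventually $\sigma_2=1$. If $s^*>10q$, then eventually $\sigma_1=0$. In either case the latch is eventually monotone, hence constant, along each residue class modulo $D$.

Summing the recursion in Lemma 4.5(c) gives
$$s^*=\lim_{k\to\infty}\frac{\sum_{t\le k}\alpha_tp(t)}{\sum_{t\le k}\alpha_t}.$$
Each residue class has limiting weight $1/D$ in this average. There are two cases.

- If all $D$ latches are eventually 0, then $s^*\le4q$. Both sensors eventually have bit 1, which sets the latches to 1.
- If some latch is eventually 1, then $s^*\ge2Q/D-4q=16q$. Eventually $\sigma_2=0$, which resets every latch to 0.

Both cases are contradictory, so the states do not converge.

For (b), omit the sensors and the latch, and let the output copy the answer bit. All $a_i$ equal 1. The bits are eventually periodic, so the states converge. By Lemma 4.5(c), the limit is at least $16q\kappa$ if the machine accepts and at most $4q\kappa$ if it rejects. Take $r=10q\kappa$. ∎

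*Remark 4.8:* Unless NP = PSPACE, no condition on the graph and the costs with polynomial-time checkable certificates characterizes attack-free convergence of RDO-T. This applies even when the trusted agents form a clique.

### E. Convergence and Resilience of RDO-C

Now let $\beta=1$, and allow adversaries and any stepsizes satisfying Assumption 2.3. Define $B^+:\mathbb R^S\to\mathbb R^S$ as the averaging map in which every adversarial message equals the upper endpoint of the recipient's window. Define $B^-$ using the lower endpoint. Under any attack, the actual average lies between $B^-(x)$ and $B^+(x)$.

*Lemma 4.9:* Let $B$ be $B^+$ or $B^-$. For every $g\in\mathbb R^S$ there are a vector $h$ and a unique number $\Lambda(g)$ such that
$$B(h)-g=h-\Lambda(g)\mathbf 1.\tag{9}$$
For any $g,g'$, there is a probability vector $\pi$ with $\pi_j\ge\varphi$ on $V_t$ and
$$\Lambda(g)-\Lambda(g')=\pi^{\mathsf T}(g-g').$$

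*Proof:* A clipped value is the median of the message and the two window endpoints. Thus $B_i$ is an average, with fixed weights, of order preserving functions that commute with adding constants. The increment of such a function between $x'$ and $x$ lies between the smallest and largest entries of $x-x'$. The values indexed by $T_i$ are never altered. Hence
$$B(x)-B(x')=W(x-x')$$
for some anchored $W$.

It follows that the $n$-th iterate of $h\mapsto B(h)-g$ contracts the norm $\operatorname{osc}$ on $\mathbb R^S/\mathbb R\mathbf 1$. Its unique fixed point is fixed by the map itself, which gives (9).

Subtract two instances of (9) and multiply by a stationary probability vector $\pi$ of the corresponding $W$. This gives the stated identity, and with $g=g'$ it gives uniqueness. The bound on $\pi$ follows from $\pi^{\mathsf T}=\pi^{\mathsf T}W^n$. ∎

Write $\Lambda^\pm$ for the two resulting functions, and put $\Phi^\pm(z)=\Lambda^\pm(f'(z))$. By Lemma 4.9, $\Phi^\pm$ are continuous and nondecreasing.

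Evaluate (9) at the trusted agents with largest and smallest $h_i$. This gives $\min_{V_t}g_i\le\Lambda^\pm(g)\le\max_{V_t}g_i$. So each $\Phi^\pm$ has a nonempty compact interval of zeros, contained in $\mathcal H$. If some trusted cost is strictly convex on $\mathcal H$, each has exactly one zero.

Let $z^+$ be the largest zero of $\Phi^+$, and let $z^-$ be the smallest zero of $\Phi^-$. Without adversaries the two functions coincide, and we write $\Phi$.

*Theorem 4.10:* Under Assumptions 2.1–2.3, RDO-C has the following properties.

(a) Without adversaries, the states converge from every initial state to a common zero of $\Phi$, that is, to a minimizer of the convex function $\int_0^z\Phi$. If some trusted cost is strictly convex on $\mathcal H$, the limit is independent of the initial state and the stepsizes.

(b) Under any attack, all limit points lie in $[z^-,z^+]$. Each point of this interval minimizes a convex combination of the costs in $S$ that gives every trusted agent weight at least $n^{-n}$. If some trusted cost is strictly convex on $\mathcal H$, the adversaries can force convergence to either endpoint by broadcasting a suitable constant.

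(c) For Huber instances, deciding whether the limit exceeds a given rational $r$ is in NP ∩ coNP.

*Proof:* For $z>z^+$, apply Lemma 4.2 with $J=S$, $B=B^+$, $\varepsilon=\Phi^+(z)>0$, and $h$ from (9). Together with the mirror statement, this confines all limit points to $[z^-,z^+]$.

Now suppose that the run is driven exactly by $B$, where $B$ is $B^+$ or $B^-$. Apply both versions of Lemma 4.2 at a zero $z$ of the corresponding $\Phi^\pm$, with $\varepsilon=0$. Either the states converge, or $\limsup x_i\le z\le\liminf x_i$, which also means convergence. The case $\varepsilon>0$ shows that the limit is a zero. This proves (a).

The run driven by $B^+$ is bounded, so broadcasting a constant above all its states reproduces it. The same holds for $B^-$ with a constant below all its states. This proves the endpoint claim in (b).

For $z\in[z^-,z^+]$, we have $\Phi^+(z)\le0\le\Phi^-(z)$. Since $\Lambda^\pm(0)=0$, Lemma 4.9 writes these two numbers as $(\pi^\pm)^{\mathsf T}f'(z)$. Some convex combination $\pi$ of $\pi^+$ and $\pi^-$ therefore satisfies $\pi^{\mathsf T}f'(z)=0$. This completes (b).

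For (c), the limit is the unique zero of $\Phi$, so it exceeds $r$ exactly when $\Phi(r)<0$. A solution of (9) with $g=f'(r)$ certifies the value of $\Phi(r)$, and hence either answer. Once the order of the entries of $h$ is fixed, (9) is a rational linear system with linear inequality constraints. A solution of polynomial bit length therefore exists. ∎

*Remark 4.11:* Theorems 4.4 and 4.10(a) show that Algorithm 1 guarantees attack-free convergence if and only if $\beta=1$. Part (b) is a guarantee of the form given in [1], with $n^{-n}$ as the lower bound on the trusted weights. Clipping has a price: an extreme constant message, which RDO-T ignores, becomes a worst-case attack.

## V. NUMERICAL RESULTS

We illustrate the results by exact calculation. Take the triangle of Section IV-B with
$$f_1=H(10,2),\qquad f_2=H(1,-20),\qquad f_3=H(1,12).$$
The sum of the trusted costs is minimized at 0, and the sum of all costs is minimized at 1. On $[0,1]$ we have $\delta=12+4.5x$ and $w=20-4.5x$.

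For RDO-T, case (i) of Lemma 4.3 requires $x^*=1$, but there $\delta=16.5>15.5=w$. Case (ii) requires $x^*=0$, but there $\delta=12<40/3=2w/3$. Hence RDO-T converges from no initial state.

The mechanism is visible when the stepsize and the derivatives are frozen at a point $x\in[0,1]$. Acceptance sustains itself for $x\le8/9$ and drives the state toward 1. Rejection sustains itself for $x>8/45$ and drives the state toward 0. Each decision fails before its own target is reached.

For RDO-C, take $z=20/21$. Then $f'(z)=(-220,440,-232)/21$, and $h=(330,-330,348)/21$ solves (9) with $\Lambda=0$. So RDO-C converges to $20/21$ from every initial state. This is close to the optimum of all three agents, whereas ignoring the normal agent would give 0.

## VI. CONCLUSION

Discarding messages outside the trusted range gives a network memory. With a scalar variable and no adversary, this memory can prevent convergence on three agents. With regular stepsizes, it also makes convergence of RDO-T PSPACE-hard to decide. Clipping at full weight is the only member of the family studied here that always converges without attacks, and it still tolerates any number of adversaries. We have not proved an upper bound on the complexity of the problems in Theorem 4.7, and our results do not cover vector variables or the filters of [4], [5].
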